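# Duality between Feature Selection and Data Clustering for Dependent Features and General Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Al-Bashabsheh, Zhou and Liu proved that selecting independent features under a cardinality penalty is equivalent to info-clustering. We extend their theorem to every joint distribution and every non-decreasing cost. The optimal feature sets always lie between two clusters of the target variable, and the two thresholds coincide in the original setting. For the cardinality and entropy costs, the gap between the thresholds is the smallest possible for each distribution of the features. It is also the exact limit of efficient computation: unless P = NP, no polynomial-time algorithm improves on the resulting worst-case guarantee of info-clustering.

## I. Introduction

A predictor is cheaper to train and less prone to overfitting when it uses only a few of the available features. An information-theoretic way to choose them, going back to Battiti [1], is to maximize their mutual information with the target variable while limiting or penalizing their number. Dependence among the features complicates this choice, since a feature that is informative by itself may add nothing to those already chosen.

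Clustering suggests another rule: cluster the features together with the target, and keep those that land in the target's cluster. For the info-clustering of [2], Chan, Al-Bashabsheh, Zhou and Liu [3, Theorem 5.1] proved that the two rules agree when the features are mutually independent and the penalty is proportional to their number. They gave an example with dependent features where the agreement fails. They left open how to treat such features, and how to treat other costs such as the entropy.

In this work, we resolve both questions. For the cardinality cost, the answer is governed by the largest mutual information $\delta$ between one feature and all the others. Up to ties, which we treat exactly, the optimal set at penalty $\gamma$ is contained in the target's cluster at threshold $\gamma$ and contains the features of its cluster at threshold $\gamma+\delta$. The theorem of [3] is the case $\delta=0$. A similar statement holds for any non-decreasing cost once each feature has its own threshold.

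We prove two converses. The first identifies the smallest valid thresholds for each fixed distribution of the features, and characterizes when the duality is exact. The second concerns arbitrary algorithms. Clustering finds a set whose value at penalty $\gamma$ is at least the optimal value at penalty $\gamma+\delta$. We show that it is NP-hard to attain even an $\epsilon$ fraction of the optimal value at penalty $\gamma+(1-\epsilon)\delta$.

The closest subsequent work we know is [4], which computes the info-clusters of dependent variables by parametric submodular minimization. The function $g$ below appears there, but its maximizers are not compared with the optimal feature sets. Bounding part of a difference of submodular functions by a modular function is the idea behind [5], [6], and our Proposition 6.1 is in that spirit. Iyer and Bilmes [6] apply the idea to feature selection and obtain local optima and additive bounds.

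El Halabi and Jegelka [7] give tight bicriteria guarantees for approximately submodular minimization. Their parameter is a ratio of marginal gains, which for mutual information vanishes as soon as one informative feature is determined by the others. Their lower bound is for abstract set functions given by an oracle. Chen et al. [8] prove that size-constrained feature selection is hard to approximate under the exponential time hypothesis. To our knowledge, no sharp threshold in terms of the dependence among features was known for the penalized problem.

We remark that one half of our duality proof uses the block partitions of [3] and the comparison argument of Topkis [9]. The other half requires a different argument, because the features may form clusters away from the target. The hardness proof combines Feige's multi-prover tests [10], in the form used in [11], with a simple ramp secret-sharing scheme [12].

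## II. Motivation

Let $\mathsf W_0,\mathsf W_1,\mathsf W_2$ be independent with entropies $1,3,1$ respectively, and put

$$\mathsf X_1=(\mathsf W_0,\mathsf W_1),\qquad \mathsf X_2=(\mathsf W_0,\mathsf W_2),\qquad \mathsf Y=(\mathsf W_0,\mathsf W_1,\mathsf W_2). \tag{2.1}$$

The mutual information $I(\mathsf Y\wedge\mathsf X_B)$ is $4$, $2$ and $5$ for $B=\{1\}$, $\{2\}$ and $\{1,2\}$. Feature selection maximizes this quantity minus $\gamma|B|$.

Info-clustering partitions the three variables so as to minimize the sum of the block entropies minus $\gamma$ per block. With index $0$ standing for $\mathsf Y$, the only partitions that are ever optimal are

$$\{\{0,1,2\}\},\qquad \{\{0,1\},\{2\}\},\qquad \{\{0\},\{1\},\{2\}\},$$

with values $5-\gamma$, $7-2\gamma$ and $11-3\gamma$. The two rules compare as follows.

| | $\gamma<1$ | $1<\gamma<2$ | $2<\gamma<4$ | $\gamma>4$ |
|---|---|---|---|---|
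| Selected features | $\{1,2\}$ | $\{1\}$ | $\{1\}$ | $\emptyset$ |
| Features clustered with $\mathsf Y$ | $\{1,2\}$ | $\{1,2\}$ | $\{1\}$ | $\emptyset$ |

Feature $1$ leaves both sets at the same moment. Feature $2$ stays in the cluster longer, by exactly $I(\mathsf X_1\wedge\mathsf X_2)=1$. These are the two extremes of the general behavior: *dependence can only delay the departure of a feature from the cluster, and the delay is at most $\delta$.*

## III. Info-Clustering Formulation

All random variables take finitely many values, and information is measured in bits. Let $U$ be a non-empty finite set with $0\notin U$. The features $\mathsf X_U=(\mathsf X_i\mid i\in U)$ and the target $\mathsf Y$ have an arbitrary joint distribution. Put $V=\{0\}\cup U$, $\mathsf Z_0=\mathsf Y$ and $\mathsf Z_i=\mathsf X_i$ for $i\in U$. We write $B+i$ for $B\cup\{i\}$ and $B-i$ for $B\setminus\{i\}$. For a vector $\lambda$, we write $\lambda(B)=\sum_{i\in B}\lambda_i$. Vectors are compared coordinatewise.

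**Definition 3.1.** Given thresholds $\lambda\in\mathbb R^U$, set $\lambda_0:=\min_{i\in U}\lambda_i$. A partition $\mathcal P$ of $V$ is *optimal at $\lambda$* if it minimizes

$$h_\lambda[\mathcal P]:=\sum_{C\in\mathcal P}\Big[H(\mathsf Z_C)-\min_{i\in C}\lambda_i\Big]. \tag{3.1}$$

The sets of features clustered with the target form the family

$$\mathcal K_\lambda:=\{A\subseteq U\mid A+0\text{ is a block of a partition optimal at }\lambda\}.$$

A scalar subscript $\gamma$ denotes the constant vector. In that case (3.1) is exactly the clustering problem of [3], whose solutions form the principal lattice of partitions. We need the following known structure only for Corollary 5.3.

**Proposition 3.1** ([13]; see also [4, Proposition 4.1]). *For each $\gamma\in\mathbb R$, the partitions optimal at $\gamma$ form a lattice under refinement. If $\gamma'>\gamma$, then every partition optimal at $\gamma'$ refines every partition optimal at $\gamma$.*

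Our main tool is to merge a block into the block of the target.

**Proposition 3.2.** *Let $A+0$ and $C$ be distinct blocks of $\mathcal P$. Merging them decreases $h_\lambda[\mathcal P]$ by*

$$I(\mathsf X_C\wedge\mathsf Y,\mathsf X_A)-\min_{i\in C}\lambda_i. \tag{3.2}$$

*Proof.* The sum of the entropies decreases by the stated mutual information. The smallest threshold in the target's block is $\lambda_0$ both before and after the merge, while the term $-\min_{i\in C}\lambda_i$ disappears. ∎

## IV. Feature Selection Formulation

A *cost* is a non-decreasing function $c:2^U\to\mathbb R$ with $c(\emptyset)=0$. It need not be submodular. Define

$$f(B):=I(\mathsf Y\wedge\mathsf X_B),\qquad f_c(B):=f(B)-c(B),\qquad \mathcal B_c:=\operatorname*{arg\,max}_{B\subseteq U}f_c(B).$$

The cardinality cost and the entropy cost give the objectives

$$f_\gamma(B):=f(B)-\gamma|B|,\qquad \phi_\gamma(B):=f(B)-\gamma H(\mathsf X_B).$$

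Their maxima are denoted by $f^*(\gamma)$ and $\phi^*(\gamma)$, and the family of maximizers of $f_\gamma$ by $\mathcal B_\gamma$. Since $0\le f(B)\le H(\mathsf X_B)$, the range of interest for the entropy cost is $\gamma\in[0,1]$.

To measure the dependence among the features, let

$$\omega_i:=H(\mathsf X_i),\qquad \delta_i:=I(\mathsf X_i\wedge\mathsf X_{U-i}),\qquad \delta:=\max_{i\in U}\delta_i.$$

Let $\kappa$ be the least number in $[0,1]$ such that $\delta_i\le\kappa\omega_i$ for all $i$. The total correlation $T(B):=\omega(B)-H(\mathsf X_B)$ satisfies

$$T(D+i)-T(D)=I(\mathsf X_i\wedge\mathsf X_D)\in[0,\delta_i]\qquad\text{for }D\subseteq U-i. \tag{4.1}$$

Let $\mu$ be the maximum of $T(C)/(|C|-1)$ over $C\subseteq U$ with $|C|>1$, with $\mu=0$ if $|U|=1$. This is the largest multivariate mutual information of a set of features [4, Theorem 5.2]. Since $T$ vanishes on singletons, (4.1) gives $\mu\le\delta$. Each of $\delta,\kappa,\mu$ is zero iff the features are independent.

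The thresholds in the duality come from the marginal values of $c+T$.

**Definition 4.1.** The *price* of feature $i$ given $D\subseteq U-i$ is

$$p_i(D):=c(D+i)-c(D)+I(\mathsf X_i\wedge\mathsf X_D). \tag{4.2}$$

Its minimum and maximum over $D$ are denoted by $\underline\lambda_i$ and $\overline\lambda_i$.

The prices do not depend on $\mathsf Y$. For the two costs above, (4.1) gives

$$\begin{aligned}
c(B)&=\gamma|B|: & \underline\lambda_i&=\gamma, & \overline\lambda_i&=\gamma+\delta_i,\\
c(B)&=\gamma H(\mathsf X_B): & \underline\lambda_i&=\gamma\omega_i, & \overline\lambda_i&=\gamma\omega_i+(1-\gamma)\delta_i.
\end{aligned} \tag{4.3}$$

## V. The Duality

Both problems may have several solutions, so we compare families of sets. For non-empty families $\mathcal F$ and $\mathcal G$, write $\mathcal F\sqsubseteq\mathcal G$ if

1. $F\cap G\in\mathcal F$ for all $F\in\mathcal F$ and $G\in\mathcal G$, and
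2. every member of $\mathcal F$ is contained in a member of $\mathcal G$.

For families with one member each, this is set inclusion. Moreover,

$$\mathcal F\sqsubseteq\mathcal G\sqsubseteq\mathcal F\quad\text{implies}\quad\mathcal F=\mathcal G. \tag{5.1}$$

Indeed, each $F\in\mathcal F$ lies in some $G\in\mathcal G$, and then $F=G\cap F\in\mathcal G$. The other inclusion follows by symmetry.

**Theorem 5.1.** *For every joint distribution of $(\mathsf Y,\mathsf X_U)$, every cost $c$, and all thresholds $\lambda\le\underline\lambda$ and $\lambda'\ge\overline\lambda$,*

$$\mathcal K_{\lambda'}\sqsubseteq\mathcal B_c\sqsubseteq\mathcal K_\lambda. \tag{5.2}$$

Thus clustering at the lowest prices finds features that can be discarded, and clustering at the highest prices finds features that can be kept. For the two problems of [3], the theorem reads as follows.

**Corollary 5.1.** *For every joint distribution and every $\gamma\in\mathbb R$,*

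$$\mathcal K_{\gamma+\delta}\sqsubseteq\mathcal B_\gamma\sqsubseteq\mathcal K_\gamma. \tag{5.3}$$

*Proof.* For $\gamma\ge0$, use (4.3). For $\gamma<0$, we have $\mathcal B_\gamma=\{U\}$ because $f$ is non-decreasing, and $\mathcal K_\gamma=\{U\}$ because (3.2) is positive. Every non-empty family $\mathcal F$ of subsets of $U$ satisfies $\mathcal F\sqsubseteq\{U\}$. ∎

For independent features, (5.1) and (5.3) give $\mathcal B_\gamma=\mathcal K_\gamma$, which is [3, Theorem 5.1] including all ties. In the example (2.1) we have $\delta=1$, and the table shows that neither threshold in (5.3) can be moved toward the other.

For the entropy cost, (4.3) shows that (5.2) holds with $\lambda=\gamma\omega$ and $\lambda'=(\gamma+(1-\gamma)\kappa)\omega$. The theorem also gives new exact dualities.

**Corollary 5.2.**

1. *If a cost satisfies $c(B)=\lambda(B)-T(B)$ for all $B$, then $\mathcal B_c=\mathcal K_\lambda$.*
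2. *Suppose that the features are independent and $c(B)=H(\mathsf W_B)$, where $\mathsf W_U$ is any random vector independent of $(\mathsf Y,\mathsf X_U)$. Then $\mathcal B_c$ equals the family $\mathcal K_\lambda$ obtained by clustering $\mathsf Y$ with the pairs $(\mathsf X_i,\mathsf W_i)$ at thresholds $\lambda_i=H(\mathsf W_i)$.*

*Proof.* In the first case $p_i(D)=\lambda_i$ for all $D$, so (5.1) and (5.2) apply. In the second case, passing to the pairs leaves $f$ unchanged. Every price of feature $i$ becomes $H(\mathsf W_i|\mathsf W_D)+I(\mathsf W_i\wedge\mathsf W_D)=H(\mathsf W_i)$, and the same argument applies. ∎

The second part covers all non-negative modular costs. It also covers the case where each feature needs a set of sensors and each sensor is paid for once: take one independent variable per sensor, with entropy equal to its cost.

For a given target, only the dependence inside its cluster matters.

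**Corollary 5.3.** *Let $A^*+0$ be the target's block in the coarsest partition optimal at $\gamma$. Then (5.3) holds with $\delta$ computed from the features in $A^*$ alone (and $\delta=0$ if $A^*=\emptyset$). In particular, $\mathcal B_\gamma=\mathcal K_\gamma$ whenever these features are independent.*

*Proof.* By (5.3), every member of $\mathcal B_\gamma$ lies in $A^*$, so deleting the other features leaves $\mathcal B_\gamma$ unchanged. Let $\gamma'\ge\gamma$. By Proposition 3.1, each block of a partition optimal at $\gamma'$ lies in $A^*+0$ or in its complement. The minimization of (3.1) therefore separates over these two sets, and the deletion also leaves $\mathcal K_{\gamma'}$ unchanged. If $A^*=\emptyset$, all the families equal $\{\emptyset\}$. Otherwise, apply Corollary 5.1 to the remaining features. ∎

To prepare for the proof of the theorem, we describe the clusters at high thresholds. Let

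$$g(B):=f(B)+T(B)=\omega(B)-H(\mathsf X_B|\mathsf Y),\qquad g_\lambda(B):=g(B)-\lambda(B).$$

These functions are supermodular because conditional entropy is submodular.

**Proposition 5.1.** *Suppose that $\lambda_i\ge\delta_i$ for all $i\in U$, or that $\lambda$ is a constant at least $\mu$. Then $\mathcal K_\lambda$ is the family of maximizers of $g_\lambda$.*

*Proof.* Every non-empty $C\subseteq U$ satisfies

$$T(C)\le\lambda(C)-\min_{i\in C}\lambda_i. \tag{5.4}$$

Under the first hypothesis, this follows from (4.1) by building $C$ one element at a time, starting from an element of smallest threshold. Under the second, it follows from the definition of $\mu$.

Inequality (5.4) says that splitting $C$ into singletons does not increase (3.1). Hence, among partitions having the block $A+0$, the minimum is attained by

$$\mathcal P_A:=\{A+0\}\cup\{\{i\}\mid i\in U\setminus A\}.$$

The claim follows because

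$$h_\lambda[\mathcal P_A]=H(\mathsf Y,\mathsf X_A)-\lambda_0+\sum_{i\in U\setminus A}(\omega_i-\lambda_i)=h_\lambda[\mathcal P_\emptyset]-g_\lambda(A).\qquad∎$$

*Proof of Theorem 5.1.* Fix $B\in\mathcal B_c$. We treat the two relations separately.

**1) $\mathcal B_c\sqsubseteq\mathcal K_\lambda$.** Let $A\in\mathcal K_\lambda$, and let $\mathcal P$ be an optimal partition with the block $A+0$. List the other blocks that meet $B$ as $C_1,\dots,C_r$, and define

$$A_j:=A\cup C_1\cup\dots\cup C_j,\qquad D_j:=B\cap A_j,\qquad B_j:=B\cap C_j.$$

Thus $D_0=A\cap B$ and $D_r=B$. For $1\le j\le r$, monotonicity of mutual information and the chain rule give

$$\begin{aligned}
I(\mathsf X_{C_j}\wedge\mathsf Y,\mathsf X_{A_{j-1}})&\ge I(\mathsf X_{B_j}\wedge\mathsf Y,\mathsf X_{D_{j-1}})\\
&=f(D_j)-f(D_{j-1})+I(\mathsf X_{B_j}\wedge\mathsf X_{D_{j-1}}).
\end{aligned}\tag{5.5}$$

Choose any $i_j\in B_j$. Since $\lambda\le\underline\lambda$ and $c$ is non-decreasing,

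$$\min_{i\in C_j}\lambda_i\le p_{i_j}(D_{j-1})\le c(D_j)-c(D_{j-1})+I(\mathsf X_{B_j}\wedge\mathsf X_{D_{j-1}}). \tag{5.6}$$

Merge $C_1,\dots,C_r$ into the target's block in this order, and let $\Delta$ be the total decrease of $h_\lambda$. By Proposition 3.2, the $j$-th merge contributes the left side of (5.5) minus the left side of (5.6). This is at least $f_c(D_j)-f_c(D_{j-1})$, since the dependence terms cancel. Summing over $j$ and using the optimality of $\mathcal P$ and $B$,

$$0\ge\Delta\ge f_c(B)-f_c(A\cap B)\ge0.$$

Equality holds throughout. Therefore $A\cap B\in\mathcal B_c$, and the merged partition is optimal, so that $B\subseteq A_r\in\mathcal K_\lambda$.

**2) $\mathcal K_{\lambda'}\sqsubseteq\mathcal B_c$.** We have $\lambda'_i\ge p_i(U-i)\ge\delta_i$. By Proposition 5.1, $\mathcal K_{\lambda'}$ consists of the maximizers of $g_{\lambda'}$. Write

$$f_c=g_{\lambda'}+e,\qquad\text{where}\quad e(D):=\lambda'(D)-c(D)-T(D). \tag{5.7}$$

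The function $e$ is non-decreasing because $e(D+i)-e(D)=\lambda'_i-p_i(D)\ge0$. For any $A\in\mathcal K_{\lambda'}$,

$$\begin{aligned}
0&\ge f_c(A\cup B)-f_c(B)\\
&\ge g_{\lambda'}(A\cup B)-g_{\lambda'}(B)\\
&\ge g_{\lambda'}(A)-g_{\lambda'}(A\cap B)\ge0.
\end{aligned}$$

These inequalities use, in order, the optimality of $B$, the monotonicity of $e$, supermodularity, and the optimality of $A$. All are therefore equalities, which gives $A\cap B\in\mathcal K_{\lambda'}$ and $A\subseteq A\cup B\in\mathcal B_c$. ∎

## VI. Optimality of the Duality

We first fix the distribution of the features and let the target vary. We consider costs that never charge more for a feature than the entropy it adds:

$$c(D+i)-c(D)\le H(\mathsf X_i|\mathsf X_D)\qquad\text{for all }i\in U,\ D\subseteq U-i. \tag{6.1}$$

This holds for the entropy cost with any $\gamma\in[0,1]$. It holds for the cardinality cost when $0\le\gamma\le\min_iH(\mathsf X_i|\mathsf X_{U-i})$.

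**Theorem 6.1.** *Fix any distribution of $\mathsf X_U$, a cost satisfying (6.1), and $\lambda\in\mathbb R^U$.*

1. *$\mathcal K_\lambda\sqsubseteq\mathcal B_c$ holds for every target iff $\lambda\ge\overline\lambda$.*
2. *$\mathcal K_\lambda=\mathcal B_c$ holds for every target iff $c(B)=\lambda(B)-T(B)$ for all $B\subseteq U$.*

*Proof.* See Appendix A. ∎

Consequently, for every distribution of the features, $\delta$ is the least shift for which (5.3) holds for all targets and penalties. The second part says that an exact duality requires the cost to discount each set by precisely its total correlation. For the cardinality cost in the range above, and for the entropy cost with $\gamma<1$, this forces $T$ to be modular. As $T$ vanishes on singletons, the features must then be independent.

One might still hope to do better by a method other than clustering. To compare methods, we express the guarantee of clustering in terms of the objective value.

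**Proposition 6.1.**

1. *For $\gamma\ge0$, every $A\in\mathcal K_{\gamma+\mu}$ satisfies*
$$f_\gamma(A)\ge f^*(\gamma+\mu)\ge f^*(\gamma+\delta).$$
2. *For $\gamma\in[0,1]$ and $\gamma':=\gamma+(1-\gamma)\kappa$, every $A\in\mathcal K_{\gamma'\omega}$ satisfies*
$$\phi_\gamma(A)\ge\phi^*(\gamma').$$

*In both cases, such a set can be found in polynomial time from an entropy oracle.*

*Proof.* Let $B\subseteq U$. In the first case, Proposition 5.1 and the bounds $T(A)\le\mu|A|$ and $T(B)\ge0$ give

$$f_\gamma(A)\ge g_{\gamma+\mu}(A)\ge g_{\gamma+\mu}(B)\ge f_{\gamma+\mu}(B)\ge f_{\gamma+\delta}(B).$$

In the second case, $\gamma'\omega\ge\overline\lambda$ by (4.3). Hence Proposition 5.1 applies and the function $e$ in (5.7) is non-negative, so

$$\phi_\gamma(A)\ge g_{\gamma'\omega}(A)\ge g_{\gamma'\omega}(B)=\phi_{\gamma'}(B)+(1-\gamma')T(B)\ge\phi_{\gamma'}(B).$$

Finding $A$ is a submodular function minimization, which takes polynomial time [14]. The number $\kappa$ needs $O(|U|)$ entropy values, and $\mu$ is computable in polynomial time by [4, Theorem 5.2]. ∎

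Both guarantees are optimal, even for sources given explicitly. In a *binary linear source*, each variable is given as a list of linear forms over $\mathbb F_2$ in independent uniform bits. Its entropies are ranks and can be computed in polynomial time.

**Theorem 6.2.** *Fix $\epsilon\in(0,1)$. A polynomial-time algorithm for any one of the following tasks would imply P = NP.*

1. *For any fixed rational $\rho>0$: given a binary linear source with $\mu=\delta>0$, and with $\gamma:=\rho\delta$, find $B$ such that*
$$f_\gamma(B)\ge\epsilon\, f^*\big(\gamma+(1-\epsilon)\delta\big). \tag{6.2}$$
2. *For any fixed rationals $\gamma,\kappa\in(0,1)$: given a binary linear source with this value of $\kappa$, find $B$ such that*
$$\phi_\gamma(B)\ge\epsilon\,\phi^*\big(\gamma+(1-\epsilon)(1-\gamma)\kappa\big).$$
3. *Given a rational $\gamma>0$ and a table of samples of $(\mathsf Y,\mathsf X_U)$, find $B$ satisfying (6.2) for the empirical distribution.*

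*Proof.* See Appendix B. ∎

With the full shift, clustering attains the whole of the benchmark value. Once the shift is reduced by any fixed fraction, no constant fraction of the benchmark can be guaranteed. Since $\rho$ is arbitrary, this holds however weak the dependence is relative to the penalty.

## VII. Conclusion

The duality of Chan et al. is the boundary case of a relation that holds for all distributions and all non-decreasing costs. The optimal feature sets lie between the target's clusters at the lowest and highest prices, where a price is a marginal cost plus a redundancy. The duality is exact when the prices are constant and, under (6.1), it is exact for all targets only then. For the cardinality and entropy costs, the range of the prices also determines what a polynomial-time algorithm can guarantee.

The hardness result is a worst-case statement. It does not exclude better algorithms for particular source models, such as jointly Gaussian variables, and determining their thresholds remains open.

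## Appendix A: Proof of Theorem 6.1

The "if" statements follow from Theorem 5.1 and Corollary 5.2. For the converses, an *$\alpha$-copy* of a random variable equals that variable with probability $\alpha$ and equals a new erasure symbol otherwise. The erasure is independent of $\mathsf X_U$.

We use the following observation twice:

$$\text{if }\mathsf Y\text{ determines }\mathsf X_D\text{ and }B\in\mathcal B_c,\text{ then }B\cup D\in\mathcal B_c. \tag{A.1}$$

It holds because $f(B\cup D)-f(B)=H(\mathsf X_D|\mathsf X_B)$, which is at least $c(B\cup D)-c(B)$ by (6.1) and the chain rule.

**Part 1.** Suppose that $\lambda_i<p_i(D)$ for some $i$ and $D\subseteq U-i$. By (6.1), there is $\alpha\in[0,1]$ with

$$\alpha H(\mathsf X_i|\mathsf X_D)=c(D+i)-c(D).$$

Let $\mathsf Y$ consist of $\mathsf X_D$ and an $\alpha$-copy of $\mathsf X_i$. Then

$$f(B)=\alpha I(\mathsf X_{D+i}\wedge\mathsf X_B)+(1-\alpha)I(\mathsf X_D\wedge\mathsf X_B).$$

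In particular, $f(\{i\})=p_i(D)>\lambda_i$ and $f_c(D+i)=f_c(D)$.

Every member of $\mathcal K_\lambda$ contains $i$. Otherwise, by Proposition 3.2, merging the block of $i$ into the target's block would decrease (3.1) by at least $f(\{i\})-\lambda_i>0$.

On the other hand, some member of $\mathcal B_c$ omits $i$. To see this, suppose that $B\in\mathcal B_c$ contains $i$. Then $B\cup D$ is optimal by (A.1), and $f(B\cup D)=f(D+i)$. Hence

$$f_c(B\cup D)\le f_c(D+i)=f_c(D),$$

so $D$ is optimal too.

The intersection of a member of $\mathcal K_\lambda$ with an optimal set omitting $i$ is not in $\mathcal K_\lambda$. Thus $\mathcal K_\lambda\sqsubseteq\mathcal B_c$ fails for this target. We also have $\mathcal K_\lambda\ne\mathcal B_c$.

**Part 2.** Suppose that $\mathcal K_\lambda=\mathcal B_c$ for every target. The preceding argument gives $\lambda\ge\overline\lambda$. By Proposition 5.1, the common family consists of the maximizers of the supermodular function $g_\lambda$, so it is closed under intersection. Both $f_c$ and $g_\lambda$ are constant on this family, and hence so is their difference

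$$e(B)=\lambda(B)-c(B)-T(B).$$

The function $e$ does not depend on the target.

We prove $e(B)=0$ by induction on $|B|$, starting from $e(\emptyset)=0$. Given $B\ne\emptyset$, let $\mathsf Y$ be an $\alpha$-copy of $\mathsf X_B$, so that

$$f_c(B')=\alpha I(\mathsf X_B\wedge\mathsf X_{B'})-c(B').$$

No superset of $B$ has a larger value than $B$. Consider

$$f_c(B)-\max_{B'\not\supseteq B}f_c(B'),$$

which is continuous in $\alpha$. It is non-positive at $\alpha=0$, as $B'=\emptyset$ is allowed. At $\alpha=1$, some superset of $B$ is optimal by (A.1), so $B$ is optimal and the expression is non-negative.

The expression therefore vanishes for some $\alpha$. For that target, $B$ and some $B'\not\supseteq B$ are both optimal. Their intersection is optimal and is a proper subset of $B$, whence $e(B)=e(B\cap B')=0$. ∎

## Appendix B: Proof of Theorem 6.2

A *Label Cover* instance consists of a bipartite graph $(L,R,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge $(v,w)$. Labelings $\sigma:L\to\Sigma$ and $\tau:R\to\Sigma'$ *satisfy* the edge if $\pi_{vw}(\sigma(v))=\tau(w)$. We use the following standard consequence of the PCP theorem [15] and parallel repetition [16], applied to the regular formulas of [10].

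**Proposition B.1.** *For every $\eta>0$, there are fixed finite alphabets for which it is NP-hard to distinguish the following cases of Label Cover on biregular graphs.*

- *YES: some pair of labelings satisfies every edge.*
- *NO: every pair of labelings satisfies at most an $\eta$ fraction of the edges.*

Fix an integer $k\ge2$, and put $\theta:=1/k$ and $\eta:=k^{-7}$. Take such an instance, with left degree $d_L$ and right degree $d_R$. By duplicating the labels in $\Sigma$, we may assume that each label has a *twin* with the same image under every $\pi_{vw}$.

A *test* is a tuple $t=(w,v_1,\dots,v_k)$, where $w\in R$ and the $v_j$ are neighbors of $w$, not necessarily distinct. The test *uses* the pairs $(j,v_j)$ for $j\in[k]:=\{1,\dots,k\}$. Each pair $(j,v)\in[k]\times L$ is used by exactly $d:=d_Ld_R^{k-1}$ tests. The number of tests is therefore $M=d|L|$. With $m:=k|L|$, we have

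$$M=\theta dm. \tag{B.1}$$

For all tests $t$, take independent uniform bits $\mathsf S_{t,j}$ for $j\in[k]$ and $\mathsf N_{t,b}$ for $b\in\Sigma'$. Define a source on $U:=[k]\times L\times\Sigma$ by

$$\begin{aligned}
\mathsf Y^\circ&:=(\mathsf S_{t,j}\mid\text{all }t,j),\\
\mathsf X^\circ_{(j,v,a)}&:=\big(\mathsf S_{t,j}\oplus\mathsf N_{t,\pi_{vw}(a)}\ \big|\ t=(w,v_1,\dots,v_k)\text{ with }v_j=v\big).
\end{aligned}\tag{B.2}$$

This source has polynomial size. Each feature has entropy $d$ and equals the feature indexed by its twin label. Write $f^\circ(B):=I(\mathsf Y^\circ\wedge\mathsf X^\circ_B)$.

**Lemma B.1.** *In the YES case, some set $B^*$ of size $m$ has $f^\circ(B^*)=(1-\theta)dm$. In the NO case, $f^\circ(B)\le\theta d|B|+\theta dm$ for every $B\subseteq U$.*

*Proof.* Given $B$, define the lists $\Lambda(j,v):=\{a\mid(j,v,a)\in B\}$. For a test $t=(w,v_1,\dots,v_k)$, put $\Gamma_{t,j}:=\pi_{v_jw}(\Lambda(j,v_j))$. The bits of test $t$ revealed by $B$ are

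$$\mathsf S_{t,j}\oplus\mathsf N_{t,b}\qquad\text{for }j\in[k],\ b\in\Gamma_{t,j}.$$

Let $I_t$ be their mutual information with $(\mathsf S_{t,1},\dots,\mathsf S_{t,k})$. Different tests involve independent bits, so $f^\circ(B)=\sum_tI_t$. We need three facts about $I_t$.

- We always have $I_t\le k$.
- If $\Gamma_{t,1},\dots,\Gamma_{t,k}$ are pairwise disjoint, then each revealed bit has its own mask, and $I_t=0$.
- If these sets all equal the same singleton, then the revealed bits have entropy $k$, and entropy $1$ given the $\mathsf S_{t,j}$. Hence $I_t=k-1$.

In the YES case, let $(\sigma,\tau)$ satisfy every edge, and take $B^*:=\{(j,v,\sigma(v))\mid j\in[k],\,v\in L\}$. Then $\Gamma_{t,j}=\{\tau(w)\}$ for every test $t$ at $w$ and every $j$. By (B.1), $f^\circ(B^*)=(k-1)M=(1-\theta)dm$.

In the NO case, call a pair $(j,v)$ *heavy* if $|\Lambda(j,v)|>k^2$. There are at most $|B|/k^2$ heavy pairs, each used by $d$ tests. The tests that use a heavy pair therefore contribute at most

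$$k\cdot d|B|/k^2=\theta d|B|. \tag{B.3}$$

For $j<j'$, say that a test *collides at $(j,j')$* if neither $(j,v_j)$ nor $(j',v_{j'})$ is heavy and $\Gamma_{t,j}\cap\Gamma_{t,j'}\ne\emptyset$. This property depends only on $(w,v_j,v_{j'})$. Fix $j<j'$, and let $\beta$ be the fraction of tests that collide there. We construct random labelings by the following independent choices.

- For each $v\in L$, choose $\sigma(v)$ uniformly from $\Lambda(j,v)$ and $\sigma'(v)$ uniformly from $\Lambda(j',v)$. Use an arbitrary label if a list is empty.
- For each $w\in R$, choose a uniform neighbor $u_w$, and set $\tau(w):=\pi_{u_ww}(\sigma'(u_w))$.

For a uniform edge $(v,w)$, the triple $(w,v,u_w)$ has the same distribution as $(w,v_j,v_{j'})$ in a uniform test. Given a colliding triple, $(\sigma,\tau)$ satisfies the edge with probability at least $k^{-4}$. This also holds when $v=u_w$, because $\sigma$ and $\sigma'$ are independent. Hence $\beta k^{-4}\le\eta$, that is, $\beta\le k^{-3}$.

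A test with $I_t>0$ that uses no heavy pair must collide at some $(j,j')$. Such tests contribute at most

$$k\binom k2k^{-3}M\le M=\theta dm.$$

Adding (B.3) proves the lemma. ∎

For the first two parts of the theorem, we pad the source (B.2). Given integers $0\le r\le s$, append $s$ fresh independent uniform bits to each feature. Then append the first $r$ of these bits of every feature to the target. The padded source satisfies

$$f(B)=f^\circ(B)+r|B|,\qquad s|B|\le H(\mathsf X_B)\le(d+s)|B|. \tag{B.4}$$

Each feature has entropy $d+s$. It shares $d$ bits with its twin, and its other $s$ bits are independent of all remaining feature bits. Therefore

$$\mu=\delta=d,\qquad \kappa=\frac d{d+s}.$$

Below, $r$ and $s$ are fixed rational multiples of $d$. To make them integers, first replace (B.2) by a constant number of independent copies. This multiplies $d$ and $f^\circ$ by the same factor and preserves the conclusions of Lemma B.1.

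**Part 1.** Choose $k$ so that $\theta<\min\{\rho,\epsilon^2/3\}$, and set $r=s=(\rho-\theta)d$. Since $\gamma=\rho d$, we have

$$f_\gamma(B)=f^\circ(B)-\theta d|B|.$$

In the NO case, this is at most $\theta dm$ for every $B$. In the YES case, evaluating at $B^*$ gives

$$f^*\big(\gamma+(1-\epsilon)\delta\big)\ge\big[(1-\theta)-\theta-(1-\epsilon)\big]dm=(\epsilon-2\theta)dm.$$

Since $\epsilon(\epsilon-2\theta)>\theta$, a set satisfying (6.2) has value greater than $\theta dm$ exactly in the YES case. Its value is computable by Gaussian elimination, so finding it decides the Label Cover instance.

**Part 2.** Choose $k$ so that

$$\theta<\min\Big\{\frac{\gamma(1-\kappa)}\kappa,\ \frac{\epsilon^2(1-\gamma)}3\Big\},$$

and set $s=(1-\kappa)d/\kappa$ and $r=\gamma s-\theta d$. Then $0\le r\le s$, and the padded source has the prescribed $\kappa$. In the NO case, (B.4) gives

$$\phi_\gamma(B)\le f^\circ(B)+(r-\gamma s)|B|\le\theta dm$$

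for every $B$. In the YES case, put $\tilde\gamma:=\gamma+(1-\epsilon)(1-\gamma)\kappa$. Using (B.4) and $\kappa(d+s)=d$,

$$\phi^*(\tilde\gamma)\ge\big[(1-\theta)d+r-\tilde\gamma(d+s)\big]m=\big[\epsilon(1-\gamma)-2\theta\big]dm.$$

By the choice of $\theta$, an $\epsilon$ fraction of this exceeds $\theta dm$. The two cases are again distinguished.

**Part 3.** We modify the unpadded source (B.2) so that each sample involves only one test. Choose $k$ with $\theta<\epsilon^2/4$, and put $n:=k\lceil\log_2(4M)\rceil$. Let $\mathsf J$ be a uniform test, and let $\mathsf S_j$ for $j\in[k]$ and $\mathsf N_b$ for $b\in\Sigma'$ be uniform in $\mathbb F_2^n$, all independent. Define $\mathsf Y:=(\mathsf S_1,\dots,\mathsf S_k)$ and

$$\mathsf X_{(j,v,a)}:=\begin{cases}(\mathsf J,\ \mathsf S_j\oplus\mathsf N_{\pi_{vw}(a)})&\text{if }\mathsf J=(w,v_1,\dots,v_k)\text{ with }v_j=v,\\ *&\text{otherwise.}\end{cases}$$

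This is the empirical distribution of a table with $M2^{n(k+|\Sigma'|)}$ rows. The table has polynomial size because $k$ and $|\Sigma'|$ are constants.

If some coordinate of $\mathsf X_B$ differs from $*$, then $\mathsf X_B$ reveals $\mathsf J$. The complementary event depends only on $\mathsf J$, which is independent of $\mathsf Y$. Hence $H(\mathsf Y|\mathsf X_B)=H(\mathsf Y|\mathsf X_B,\mathsf J)$. Given $\mathsf J=t$, the source consists of $n$ independent copies of the bits of test $t$. Therefore

$$f(B)=\frac1M\sum_tnI_t=\frac nMf^\circ(B). \tag{B.5}$$

Put $q:=d/M$ and $u:=qn$. A feature equals $*$ with probability $1-q$, and each of its other values has probability $2^{-n}/M$. Since $-(1-q)\log_2(1-q)\le2q$, every feature satisfies

$$H(\mathsf X_i)\le q(n+\log_2M+2)\le(1+\theta)u.$$

Thus $\delta\le(1+\theta)u$.

Take $\gamma:=\theta u$. In the NO case, Lemma B.1 and (B.5) give $f_\gamma(B)\le\theta um$ for every $B$. In the YES case,

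$$f^*\big(\gamma+(1-\epsilon)\delta\big)\ge\big[(1-\theta)-\theta-(1-\epsilon)(1+\theta)\big]um\ge(\epsilon-3\theta)um.$$

We have $\epsilon(\epsilon-3\theta)>\theta$, and $f_\gamma(B)$ is exactly computable from (B.5). A set satisfying (6.2) therefore decides the instance. ∎
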